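\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{How light can we pack? Space limits of kernel approximation from streamed columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

Memory is often what keeps kernel ridge regression (KRR) from scaling, since $n$ samples give a kernel matrix $K_n$ with $n^2$ entries. Nystr\"om methods replace $K_n$ with a low-rank matrix. Alaoui and Mahoney~\cite{am} showed that about $\deff(\gamma)$ well-sampled columns give spectral error $\bigo(\gamma)$, where $\deff$ is the \emph{effective dimension}. Calandriello, Lazaric and Valko~\cite{squeak} reach this size incrementally. Their algorithm, SQUEAK, receives the matrix one bordering column at a time and maintains an approximation in $\wt\bigo(n\,\deff(\gamma))$ space, as if the ridge leverage scores were known beforehand. However, the effective dimension charges for the whole tail of the spectrum, while only the eigenvalues above $\gamma$ have to be represented. A matrix with one large eigenvalue can have nearly linear effective dimension.

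In this paper we ask whether one pass over the columns can pay for the large eigenvalues alone. The answer depends on the \emph{slack} $\alpha$: the algorithm pays for the eigenvalues above a level $\theta$ and must reach error $\alpha\theta$. We construct kernel matrices with only one eigenvalue above $\theta$ on which every algorithm needs $n^2e^{-\bigo(\alpha^2\log\alpha)}-n$ bits. This is $n^{2-o(1)}$ whenever $\alpha=o(\sqrt{\log n/\log\log n})$. We then give a randomized algorithm that handles every kernel matrix with at most one eigenvalue above $\theta$ in $n^{1+o(1)}$ space, with $\alpha=(\log n)^{1/2+o(1)}$. For this class the space therefore falls from nearly quadratic to nearly linear at slack $(\log n)^{1/2\pm o(1)}$. Finally, for arbitrary spectra, slack $\bigo(\log^4n)$ lets us replace the effective dimension by the number of eigenvalues above $\theta$, up to logarithmic factors. All results concern streams of kernel columns that are fixed in advance, with no access to the samples themselves.

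\section{Background}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_F=\|\cdot\|_2$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Vectors are padded with zeros as needed, and $a_I$ is $a$ with the entries (or rows) outside $I$ set to zero. Let $n\ge2$ and $\ell=1+\lceil\log_2n\rceil$. A \emph{cell} of level $h\in\{0,\dots,\ell-1\}$ is an integer interval $(i2^h,(i+1)2^h]$. Symbols introduced in one part of Section~\ref{sec:main} are local to that part and its appendix.

\textbf{Column streams.}
As in~\cite{squeak}, step $t$ reveals the border $(\bar k_t,k_t)$ of the positive semidefinite matrix
\[
K_t=\begin{bmatrix}K_{t-1}&\bar k_t\\ \bar k_t^\T&k_t\end{bmatrix}.
\]
The algorithm knows $n$ and $\theta$. Its \emph{space} is the memory carried from one step to the next. Lower bounds count bits and upper bounds count numbers. If $\theta$ and the entries are $\mathrm{poly}(n)$-bounded integer multiples of a common unit, and the failure probability is at least $1/\mathrm{poly}(n)$, every number that our algorithms carry has $\mathrm{polylog}(n)$ bits.

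\textbf{Nystr\"om approximation.}
A \emph{dictionary} is a matrix $W\in\R^{t\times m}$, and its columns are \emph{atoms}. SQUEAK uses multiples of indicator vectors as atoms, whereas we allow any vectors. Write $K_t=\Phi_t\Phi_t^\T$, where $\Phi_t$ has rows $\phi_1,\dots,\phi_t$, and let $Q$ project onto the orthogonal complement of the range of $\Phi_t^\T W$. The approximation $\wt K_t=K_tW(W^\T K_tW)^+W^\T K_t$ satisfies
\begin{equation}\label{eq:nys}
K_t-\wt K_t=\Phi_tQ\Phi_t^\T,\qquad y^\T(K_t-\wt K_t)y=\min_c\,(y-Wc)^\T K_t(y-Wc).
\end{equation}
It is determined by $W$ and $K_tW$. If the entry $a_t$ of a vector $a$ is fixed during step $t$, then $K_ta$ can be maintained in $\bigo(t)$ space:
\begin{equation}\label{eq:causal}
K_ta_{\le t}=\big(K_{t-1}a_{<t}+a_t\bar k_t,\ \ \bar k_t^\T a_{<t}+k_ta_t\big).
\end{equation}
By a standard argument, small spectral error gives a $\gamma$-approximation in the sense of~\cite{squeak} and controls the fixed-design risk.

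\begin{proposition}[cf.~\cite{am,mm}]\label{prop:risk}
Let $0<\varepsilon<1$. If a Nystr\"om approximation has $\|K-\wt K\|\le\varepsilon\gamma$, then $0\preceq K-\wt K\preceq\frac{\gamma}{1-\varepsilon}K(K+\gamma I)^{-1}$. For any $\mu>0$ and zero-mean i.i.d.\ noise, the risk of the fitted values $\wt K(\wt K+\mu I)^{-1}y$ is at most $(1+\varepsilon\gamma/\mu)^2$ times that of exact KRR.
\end{proposition}
\begin{proof}
Let $E=K-\wt K$, so $0\preceq E\preceq K$. If $x=x_1+x_2$, then
$x^\T Ex\le\frac{x_1^\T Ex_1}{1-\varepsilon}+\frac{x_2^\T Ex_2}{\varepsilon}\le\frac{x_1^\T Kx_1+\gamma\|x_2\|^2}{1-\varepsilon}$.
Minimizing over the splitting gives the first claim. Since $(\wt K+\mu I)^{-1}(K+\mu I)=I+(\wt K+\mu I)^{-1}E$, the norm of the bias grows by a factor of at most $1+\varepsilon\gamma/\mu$. The variance does not grow, because $\lambda_i(\wt K)\le\lambda_i(K)$.
\end{proof}

\begin{definition}
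The effective dimension of $K_t$ is $\deff(\gamma)_t=\Tr(K_t(K_t+\gamma I)^{-1})$. Its numerical rank $r_t(\theta)$ is the number of eigenvalues larger than $\theta$.
\end{definition}

We always have $r_t(\theta)\le(1+\gamma/\theta)\,\deff(\gamma)_t$, but the numerical rank can be far smaller. For example, $K_n=(I+\mathbf{1}\mathbf{1}^\T)/2$ is a Gaussian kernel matrix on the vertices of a simplex. It has $r_n(1/2)=1$ and $\deff(\gamma)_n\ge n/(1+2\gamma)$. Any $m<n$ of its columns leave a Schur complement of norm $\frac{n+1}{2(m+1)}$, so choosing columns more carefully cannot exploit the gap.

\section{Incremental approximation below the effective dimension}\label{sec:main}

We give \textbf{1)} a lower bound for matrices with one large eigenvalue, \textbf{2)} an algorithm that matches its threshold, and \textbf{3)} an algorithm for arbitrary spectra. The proofs are in Appendices~\ref{app:lower}--\ref{app:general}.

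\medskip
\textbf{1) A kernel that hides its leading eigenvector.}
Let $n=Bb$ and split the stream into $B$ blocks of $b$ columns. Each block will be a multiple of a matrix with orthonormal rows, tilted toward a hidden vector. Its own singular values then reveal nothing, but the tilts of all blocks add up to an eigenvalue of order $\sqrt B$.

For $j\ge2$ and $p=jb$, let $\cQ_j$ be the following law of a pair $(O,x)$. The matrix $O\in\R^{b\times p}$ is Haar distributed subject to $OO^\T=I$, and
\[
x\mid O\sim\mathcal N(0,\Sigma_O),\qquad \Sigma_O=\frac{O^\T O}{2b}+\frac{I-O^\T O}{2(p-b)}.
\]
Start from a uniform unit vector $v_2\in\R^{2b}$. For $j=2,\dots,B-1$, draw an independent radius $\varrho_j$ distributed as $\|x\|$ under $\cQ_j$, draw $O_j\sim\cQ_j(\cdot\mid x=\varrho_jv_j)$, and set
\[
v_{j+1}=G(O_j,v_j),\qquad G(O,x)=\frac1{\sqrt{j+1}}\Big(\sqrt j\,\frac{x}{\|x\|},\ \frac{Ox}{\|Ox\|}\Big).
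\]
Let $A$ be the symmetric matrix whose block row $j+1$, to the left of the diagonal, is $\sqrt{2j/B}\,O_j$. Its diagonal blocks and its leading $2b\times2b$ block are zero. Round the entries of $A$ to multiples of $1/n$ to obtain $A'$, and put $K_n=I+A'/24$.

\begin{lemma}\label{lem:spectrum}
If $B\ge4$ and $b\ge1000B$, then with probability at least $0.95$ we have $K_n=\frac{\sqrt B}{24}v_Bv_B^\T+F$ with $\frac1{24}I\preceq F\preceq2I$.
\end{lemma}

Fix a deterministic algorithm with $s$ bits, and let $M_j$ be its memory after $j$ blocks. We measure what it knows by a transport distance. Let $D_j$ be the minimum of $(\E\|v_j-\wt v\|^2)^{1/2}$ over all couplings in which $\wt v$ is a uniform unit vector independent of $M_j$.

\begin{lemma}\label{lem:step}
For $b\ge2$ we have $D_2=0$ and $D_{j+1}\le9\sqrt j\,D_j+6\sqrt{s+b}/b$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $\theta=2$ and all $\alpha\ge2$. Suppose that a randomized algorithm with $s$ bits of space returns, with probability at least $2/3$, a matrix $\wt K$ with $\|K_n-\wt K\|\le\alpha\theta$ on every column stream with unit diagonal, $\bigo(\log n)$-bit entries and $\lambda_2(K_n)\le\theta$. Then
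\[
s\ \ge\ n^2\exp(-C\alpha^2\log\alpha)-n .
\]
\end{theorem}

The theorem restricts neither the computation nor the form of $\wt K$. Its matrices have a valid answer of $\bigo(n\log n)$ bits, and their effective dimension at $\gamma=\alpha\theta$ is $\Theta(n/\alpha)$. For $\alpha=o(\sqrt{\log n/\log\log n})$, no algorithm improves on the space of SQUEAK on these inputs by more than a factor $n^{o(1)}$.

\medskip
\textbf{2) Matching the threshold.}
Scale so that $\theta=1$. Every cell $I$ defines two \emph{strips} of $K_n$. One has columns $I$ and all later rows, and the other has rows $I$ and all earlier columns. A strip $Y$ arrives one complete row at a time, so we can multiply by blocks of $Y^\T Y$. This squares the spectral gap, which explains the exponent $1/2$. The difficulty is that we do not know where in time the leading eigenvector has its mass. The following \emph{detector} therefore superposes power iterations over many time partitions, using random signs.

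Let $y_t^\T$ be row $t$ of a strip $Y$, taken to be zero outside the strip. Put
\[
D=\big\lceil\sqrt{\log_2\ell}\,\big\rceil,\qquad w=2^{D+1},\qquad N=\lceil n^{3/(2w)}\rceil^2,\qquad\Gamma=C_1w^2,
\]
where $C_1$ is a large integer constant. For levels $h,h'$, let $\omega_{hh'}=1$ if, for some $0\le i<D$, both $h+1$ and $h'+1$ are multiples of $w^i$ and $|h-h'|<w^{i+1}$. Otherwise let $\omega_{hh'}=1/\ell$. The truncation $\Delta_h$ keeps entry $(t,t')$ of a matrix if the level-$h$ cell of $t'$ strictly precedes that of $t$, and sets it to zero otherwise. Let $M$ be the $\ell\times\ell$ block matrix with blocks
\[
M_{h'h}=\Gamma^{-1}\omega_{hh'}\,\Delta_{\min(h,h')}(YY^\T).
\]
Its rows are indexed by pairs (level, time). For a cell $C$ of level $h$, let $P_C$ project onto the coordinates $\{h\}\times C$. The detector computes matrices with $N$ columns,
\begin{equation}\label{eq:detector}
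X_{j+1}=\sum_CP_CMX_jG_{j,C},\qquad j=0,\dots,\ell-1,
\end{equation}
where $X_0$ and the $N\times N$ matrices $G_{j,C}$ have independent uniform entries $\pm N^{-1/2}$.

Let $X_{j,h}$ be the level-$h$ block of $X_j$, and let $S_{j,h}(\tau)=Y_{\le\tau}^\T X_{j,h}$. The rows of \eqref{eq:detector} at time $t$ depend only on $y_t$, the current sign matrices, and the values of the $S_{j,h}$ just before the $\ell$ cells containing $t$ began. So the detector runs online and stores no past rows. It tracks the \emph{energy} $\|X_\ell\|_F^2$. For each $(j,h)$ it also saves a \emph{snapshot} of $S_{j,h}$ whenever $\|X_{j,h}\|_F^2$ has grown by at least $n/N$ since the previous snapshot, at most $2\ell N$ times.

\begin{lemma}\label{lem:detector}
There is $R=\bigo(w^4(8D)^D\ell)$ such that the following holds as $n\to\infty$, uniformly over fixed matrices $Y$ with at most $n$ rows, row norms at most $9$, and second singular value at most $1$.
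\begin{itemize}
\item[\textbf{(a)}] If $Y=\sigma u^\T+F$ with $\|u\|=1$, $\|F\|\le1$ and $\|\sigma\|^2\ge R$, then the energy is at least $n^7$ with probability $1-o(1)$.
\item[\textbf{(b)}] If the expected energy exceeds $\ell n$ and $\|Y\|\le\ell$, then with probability $1-o(1)$ the columns of the snapshots span a vector $z\ne0$ with $\|Yz\|\ge9\|z\|$.
\end{itemize}
\end{lemma}

\begin{algorithm}[t]
\caption{One large eigenvalue ($\theta=1$)}\label{alg:spike}
\begin{algorithmic}[1]
\STATE Start with an empty dictionary. Give each strip two independent detectors, a \emph{pilot} and a \emph{recorder}.
\FOR{$t=1,2,\dots$ until the first alarm, at time $t_0$}
\STATE If $\|K_te_t\|>9$, raise the alarm with the single \emph{hint} $e_t$.
\STATE Otherwise update the detectors. If some pilot has energy at least $n^7$, pick the first such strip in a fixed order and raise the alarm. The hints are the snapshot columns of its recorder.
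\ENDFOR
\STATE For each hint $z$, maintain by \eqref{eq:causal} the atom with $a_t=0$ for $t<t_0$ and $a_t=(K_tz)_t$ for $t\ge t_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spike}
Suppose that $\lambda_2(K_n)\le\theta$. Alg.~\ref{alg:spike} stores $n^{1+o(1)}$ numbers. With probability $1-o(1)$, for all $t\le n$ its Nystr\"om approximation satisfies $\|K_t-\wt K_t\|\le\alpha\theta$, where
\[
\alpha=\sqrt{\log n}\cdot\exp\!\big(\bigo(\sqrt{\log\log n}\,\log\log\log n)\big)=(\log n)^{1/2+o(1)}.
\]
\end{theorem}

Nothing is assumed about $\lambda_1$, the coherence of the leading eigenvector, or the order of the points. For any fixed $0<\eta<1/2$, Thms.~\ref{thm:lower} and~\ref{thm:spike} show that on this class slack $(\log n)^{1/2-\eta}$ requires $n^{2-o(1)}$ space, while slack $(\log n)^{1/2+\eta}$ is achievable in $n^{1+o(1)}$ space.

\medskip
\textbf{3) Arbitrary spectra.}
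Alg.~\ref{alg:general} applies powers of the lower triangular part of the residual matrix to random vectors, which takes only one pass. It adds a piece of one of these vectors to the dictionary whenever the residual is large on that piece. For $\delta\in(0,1)$ set
\[
\rho=4\theta,\qquad\beta=\rho\ell^2,\qquad Z=\lceil2n^2/\delta\rceil,\qquad k=\lceil\log_2(4Zn)\rceil.
\]
The stream is divided into \emph{epochs}. A \emph{chain} consists of $k+1$ \emph{probes} $a^0,\dots,a^k$, which are vectors that vanish before the current epoch. For each probe $a$ and each of the $\ell$ current cells $I$, we maintain $K_ta_I$ by \eqref{eq:causal}. Below, $\wt K$ always refers to the current dictionary.

\begin{algorithm}[t]
\caption{Arbitrary spectra}\label{alg:general}
\begin{algorithmic}[1]
\STATE Start with an empty dictionary and an epoch with one unmarked chain.
\FOR{$t=1,\dots,n$}
\STATE Extend the atoms by a zero. If $[K_t-\wt K]_{tt}>\rho$, add the atom $e_t$.\label{ln:single}
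\STATE For $s<t$ in the epoch, let $L_{ts}=[K_t-\wt K]_{ts}$. Let $L_{tt}=[K_t-\wt K]_{tt}/2$.
\STATE In each chain, draw $a^0_t$ uniformly from $\{1,\dots,Z\}$. For $j=1,\dots,k$, let $a^j_t$ be $\beta^{-1}\sum_{s\le t}L_{ts}a^{j-1}_s$ rounded to a multiple of $n^{-k}$.
\STATE For each probe $a$ and cell $I\ni t$ in turn: if $a_I^\T(K_t-\wt K)a_I>\rho\|a_I\|^2$, add the atom $a_I$ and mark the chain of $a$.\label{ln:test}
\STATE If all chains are marked, discard them and begin a new epoch with twice as many.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every column stream and every $\theta>0$, Alg.~\ref{alg:general} has the following properties.
\begin{itemize}
\item[\textbf{(1)}] With probability at least $1-\delta$, for all $t\le n$, $\ 0\preceq K_t-\wt K_t\preceq180k\ell^3\theta\,I$. The slack is thus $\bigo(\log^3n\,\log(n/\delta))$.
\item[\textbf{(2)}] The dictionary always has $m_t\le10\,r_t(\theta)\ln(1+\lambda_1(K_t)/\theta)$ atoms.
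\item[\textbf{(3)}] Step $t$ stores $\bigo(t(m_t+1)k\ell)$ numbers and takes $\bigo(t(m_t+1)^2k\ell)$ arithmetic operations.
\end{itemize}
\end{theorem}

With $\theta=\varepsilon\gamma/(180k\ell^3)$, Prop.~\ref{prop:risk} gives a $\gamma$-approximation and a risk bound at every step. Like SQUEAK, the algorithm needs no bound on the dictionary size in advance. Its space is $\wt\bigo(n(1+r_n(\theta)))\le\wt\bigo(n(1+\deff(\gamma)_n/\varepsilon))$, where $\wt\bigo$ hides logarithms of $n/\delta$ and $\lambda_1/\theta$. On the simplex kernel with target error of order $\log^4n$, it uses $n\,\mathrm{polylog}(n)$ space, while any dictionary of columns needs $n/\mathrm{polylog}(n)$ columns.

The product $nr$ is also necessary, by the usual counting argument. For $r\le n/2$, a spectral ball of radius $\eta$ contains at most a fraction $(\bigo(\eta))^{r(n-r)}$ of the rank-$r$ projections $P$~\cite{szarek}. For a large constant $C$, describing $C\gamma P$ to error $\gamma$ therefore takes $\Omega(nr)$ bits.

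\section{Discussion}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Assumption & Slack $\alpha$ & Space\\ \hline
INK-Estimate~\cite{ink} & none & -- & $n\,\deff(\gamma)\,\lambda_1/\gamma$\\
SQUEAK~\cite{squeak} & none & -- & $n\,\deff(\gamma)$\\
Thm.~\ref{thm:general} & none & $\bigo(\log^4n)$ & $n(1+r_n(\gamma/\alpha))$\\
Thm.~\ref{thm:spike} & $r_n(\gamma/\alpha)\le1$ & $(\log n)^{1/2+o(1)}$ & $n^{1+o(1)}$\\
Thm.~\ref{thm:lower} (lower bound) & $r_n(\gamma/\alpha)\le1$ & $o(\sqrt{\log n/\log\log n})$ & $n^{2-o(1)}$\\ \hline
\end{tabular}
\caption{Space for spectral error $\bigo(\gamma)$ on column streams, without logarithmic factors.}\label{tab}
\end{table}

Table~\ref{tab} places our bounds next to the earlier incremental methods. Recursive sampling~\cite{mm} and randomly pivoted Cholesky~\cite{epperly} also have spectral guarantees in terms of the effective dimension, and the general bounds for Nystr\"om sketches~\cite{tropp} involve a sum over the tail of the spectrum. Recent streaming coresets~\cite{cwxz,wwxz} reduce the logarithmic overhead of subset selection. The simplex kernel shows that selection alone cannot reach the numerical rank.

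The closest work is that of Price and Xun~\cite{px}, who asked when a spectral bound on the tail suffices for streaming PCA. Given explicit vectors in $\R^d$, they find the leading eigenvector in $\wt\bigo(d)$ space when $\lambda_1/\lambda_2\ge C\log n\log d$, and they leave higher rank open. Their quadratic lower bounds concern mergeable summaries or high accuracy. Kacham and Woodruff~\cite{kw} study random order. Our input is instead the triangular part of a Gram matrix, which has full rank even for $\mathbf{1}\mathbf{1}^\T$. Hard instances for rows do not transfer by the obvious embedding either. If one is placed in an off-diagonal block and a multiple of the identity is added to restore positivity, the tail becomes as large as the signal. This is why the hidden vector of Thm.~\ref{thm:lower} grows with the stream.

Several ingredients come from elsewhere. Bounding the growth of knowledge from one block to the next follows the pattern of~\cite{kk}, with transport inequalities in place of Fourier analysis. The detector builds on the block power method~\cite{mcj}. Alg.~\ref{alg:general} borrows the rule of adding heavy residual directions from online PCA~\cite{kl}, powers of a triangular part from spectrum estimation~\cite{kv}, a determinant potential from online sampling~\cite{cmp}, and reliance on an unused random copy from sketch switching~\cite{bjwy}. Its dyadic decomposition is of Rademacher--Menshov type, as in~\cite{px}.

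Our results have three limits. We determine the exponent of the critical slack only for numerical rank one, and for general spectra we prove only that it lies between $1/2$ and $4$. Alg.~\ref{alg:spike} is an asymptotic construction and is not meant for practical use. Finally, the hard kernels come from points in dimension $n$, so Thm.~\ref{thm:lower} does not apply to low-dimensional samples that can be stored directly.

\appendix

\section{Proof of the lower bound}\label{app:lower}

We use two transport inequalities, each valid for every probability measure $\pi$:
\begin{equation}\label{eq:T2}
W_2^2(\pi,\mathcal N(0,\Sigma))\le2\|\Sigma\|\KL(\pi\,\|\,\mathcal N(0,\Sigma)),\qquad
W_2^2(\pi,\mathrm{Haar})\le\tfrac{16}{p}\KL(\pi\,\|\,\mathrm{Haar}).
\end{equation}
The first is Talagrand's~\cite{talagrand}. The second concerns $b\times p$ matrices with orthonormal rows in the Frobenius metric, for $b<p$ and $p\ge4$. It holds on $SO(p)$ with constant $8/(p-2)$ by the Bakry--\'Emery and Otto--Villani theorems~\cite{ov}, because the Ricci curvature there is $(p-2)/4$~\cite{meckes}. It passes to the first $b$ rows by lifting the density, since taking these rows is $1$-Lipschitz.

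Under $\cQ_j$, the variables $\|x\|^2$ and $2\|Ox\|^2$ have mean $1$ and variances at most $1/b$ and $2/b$. Since $|1-a|\le|1-a^2|$ for $a\ge0$,
\begin{equation}\label{eq:radii}
\E(1-\|x\|)^2\le1/b,\qquad\E(1-\sqrt2\|Ox\|)^2\le2/b.
\end{equation}
The law $\cQ_j$ is invariant under $(O,x)\mapsto(VOU^\T,Ux)$ for orthogonal $U,V$. Hence \eqref{eq:radii} also holds for $(O,x)=(O_j,\varrho_jv_j)$. The density of $\cQ_j(\cdot\mid x)$ with respect to Haar measure is proportional to $\exp((p-2b)\|Ox\|^2)$, and its normalizing constant depends only on $\|x\|$.

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
Let $u_j=O_jv_j/\|O_jv_j\|$. To the left of the diagonal, block row $j+1$ of $\sqrt Bv_Bv_B^\T$ equals $\sqrt{j/B}\,u_jv_j^\T$. So $A-\sqrt Bv_Bv_B^\T=E_0+E_1+E_2$. Here $E_0$ is block diagonal, with a leading block of size $2b$, and has norm $2/\sqrt B\le1$. The symmetric matrices $E_1$ and $E_2$ have lower block rows
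\[
\sqrt{j/B}\,(\sqrt2\|O_jv_j\|-1)\,u_jv_j^\T\qquad\text{and}\qquad\sqrt{2j/B}\,O_j(I-v_jv_j^\T).
\]
By \eqref{eq:radii} and $\|O_jv_j\|\le1$, we have $\E(\sqrt2\|O_jv_j\|-1)^2\le8/b$. Thus $\Pr(\|E_1\|>1)\le\E\|E_1\|_F^2\le16B/b$.

Condition on all $v_j$ and $O_jv_j$. The $O_j$ are then independent, and each is invariant under right multiplication by orthogonal maps that fix $v_j$. Fix a unit vector $y$ with blocks $y^{(j)}$. The vector $(I-v_jv_j^\T)O_j^\T y^{(j+1)}$ is rotation invariant in a space of dimension $jb-1$ and has norm at most $\|y^{(j+1)}\|$. So $y^\T E_2y$ is centered and sub-Gaussian, with variance proxy at most
\[
\sum_j\frac{8j}{B}\,\frac{\|y^{(j+1)}\|^2}{jb-1}\le\frac{16}n.
\]
A $1/4$-net of size $9^n$ gives $\Pr(\|E_2\|>20)\le2\cdot9^ne^{-100n/32}$. Rounding changes $A$ by at most $1$ in norm. Hence $\|A'-\sqrt Bv_Bv_B^\T\|\le23$ with probability at least $0.95$.
\end{proof}

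\begin{proof}[Proof of Lemma~\ref{lem:step}]
The first two blocks are deterministic, so $D_2=0$. Drop the index $j$ and write $M'=M_{j+1}$, which is a function of $(M,O)$. Take an optimal coupling $(M,v,\wt v)$, then draw $\varrho$ and $O$ as in the construction. Put $x=\varrho v$ and $\wt x=\varrho\wt v$, so that $\E\|x-\wt x\|^2=D^2$.

\emph{Step 1: from distance to divergence.} Given $(M,v,\wt v,\varrho)$, symmetry gives $\E[O^\T O]=cvv^\T+c'(I-vv^\T)$ with $c,c'\in[0,1]$. Since $\|x\|=\|\wt x\|$,
\[
\KL\big(\cQ(\cdot\mid x)\,\|\,\cQ(\cdot\mid\wt x)\big)=(p-2b)\varrho^2(c-c')(1-\ip v{\wt v}^2)\le p\varrho^2\|v-\wt v\|^2.
\]
If $O$ were drawn from $\cQ(\cdot\mid\wt x)$, the pair $(O,\wt x)$ would have law $\cQ$ and be independent of $M$. Data processing and the chain rule therefore give
\begin{equation}\label{eq:chain}
\E\KL(\mathrm{law}(O\mid M)\,\|\,\mathrm{Haar})+\E\KL(\mathrm{law}(\wt x\mid M,O)\,\|\,\mathcal N(0,\Sigma_O))\le pD^2.
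\end{equation}

\emph{Step 2: replacing the vector.} Apply \eqref{eq:T2} conditionally on $(M,O)$, with $\|\Sigma_O\|=1/(2b)$. We obtain a standard Gaussian vector $\xi$, independent of $(M,O)$, with $\E\|\wt x-\Sigma_O^{1/2}\xi\|^2\le jD^2$.

\emph{Step 3: replacing the matrix.} Convexity of the divergence, \eqref{eq:chain} and $I(O;M'\mid M)\le s$ give
\[
\E\KL(\mathrm{law}(O\mid M')\,\|\,\mathrm{Haar})\le\E\KL(\mathrm{law}(O\mid M,M')\,\|\,\mathrm{Haar})\le pD^2+s.
\]
By \eqref{eq:T2}, from $(M',O)$ and fresh randomness we can build a Haar matrix $O'$ that is independent of $M'$ and has $\E\|O-O'\|_F^2\le16(D^2+s/p)$. The vector $\xi$ is independent of $(M,O,O')$. So, with $x'=\Sigma_{O'}^{1/2}\xi$, the pair $(O',x')$ has law $\cQ$ and is independent of $M'$.

\emph{Step 4: extending to the next block.} Define the linear map $T_Ox=(\sqrt j\,x,\sqrt2\,Ox)/\sqrt{j+1}$, whose norm is at most $1.2$. By \eqref{eq:radii}, both $v_{j+1}-T_Ox$ and $G(O',x')-T_{O'}x'$ have $L^2$ norm at most $\sqrt{2/b}$. By Step 2, $T_Ox-T_O\Sigma_O^{1/2}\xi$ has $L^2$ norm at most $1.2(1+\sqrt j)D$. Moreover, $\sqrt2\,O\Sigma_O^{1/2}=O/\sqrt b$ and
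\[
\|\Sigma_O^{1/2}-\Sigma_{O'}^{1/2}\|_F\le(2b)^{-1/2}\|O^\T O-O'^\T O'\|_F\le\sqrt{2/b}\,\|O-O'\|_F.
\]
Since $\xi$ is independent of $(O,O')$, it follows that
\[
\E\|T_O\Sigma_O^{1/2}\xi-T_{O'}x'\|^2\le\tfrac2b\,\E\|O-O'\|_F^2\le(6D+4\sqrt s/b)^2.
\]
By the invariance of $\cQ$, the directions $\omega_1$ of $x'$ and $\omega_2$ of $O'x'$ are independent and uniform. For a fresh $\chi\sim\mathrm{Beta}(b/2,p/2)$, the vector $(\sqrt{1-\chi}\,\omega_1,\sqrt\chi\,\omega_2)$ is uniform on the sphere and independent of $M'$. As $\E\chi=1/(j+1)$, its mean squared distance from $G(O',x')$ is at most
\[
\frac{\mathrm{Var}\,\chi}{\E\chi}+\frac{\mathrm{Var}\,\chi}{1-\E\chi}=\frac2{p+b+2}\le\frac2b.
\]
The triangle inequality gives $D_{j+1}\le(7.2+1.2\sqrt j)D+4\sqrt s/b+3\sqrt{2/b}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=\lceil(288\alpha)^2\rceil$ and $b=\lfloor n/B\rfloor$. The bound is trivial unless $n\ge\exp(C\alpha^2\log\alpha)$, so we may assume $b\ge1000B$. By appending an identity block we may also assume $n=Bb$.

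Fix the random bits of the algorithm so that, with probability at least $0.6$, it succeeds and the event of Lem.~\ref{lem:spectrum} holds. In that case the symmetrized output is within $2\alpha+2\le3\alpha$ of $\lambda v_Bv_B^\T$, where $\lambda=\sqrt B/24\ge12\alpha$. Its leading eigenvector $\wh v$, a function of $M_B$, then has $\ip{\wh v}{v_B}^2\ge1-6\alpha/\lambda\ge1/2$. A uniform $\wt v$ independent of $M_B$ has $\E\ip{\wh v}{\wt v}^2=1/n$. Hence $D_B\ge\sqrt{0.3}-n^{-1/2}\ge1/2$.

Lem.~\ref{lem:step} gives $D_B\le\frac12(9\sqrt B)^B\sqrt{s+b}/b$. Therefore $s+b\ge b^2(81B)^{-B}$, which proves the theorem.
\end{proof}

\section{Proof of the matching upper bound}\label{app:spike}

Throughout, $n$ is large. The parameters satisfy $w^D>\ell$, $\ell^{1/w}\le2$ and $\sum_{h'}\omega_{hh'}^2\le2wD$. The quantity $n^{1/w}$ is $n^{o(1)}$ and eventually exceeds every fixed power of $\ell$.

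Let $\Psi(\Sigma)=\sum_CP_CM\Sigma M^\T P_C$ and $\wh\Sigma_j=X_jX_j^\T$. Then $\Sigma_j:=\E\wh\Sigma_j=\Psi^j(I)$. This matrix is \emph{cell diagonal}, meaning that it commutes with every $P_C$. We write $\Sigma_{j,h}$ for its level-$h$ block.

\begin{lemma}\label{lem:conc}
For $j\le\ell$, both $\E\|\wh\Sigma_j-\Sigma_j\|_F^2$ and $\mathrm{Var}(\Tr\wh\Sigma_j)$ are $\bigo(\ell/N)(\Tr\Sigma_j)^2$.
\end{lemma}
\begin{proof}
Put $V_{-1}=\Sigma_j$ and $V_i=\Psi^{j-i}(\wh\Sigma_i)$ for $0\le i\le j$. Given the earlier stages, $V_i$ is an average of $N$ i.i.d.\ positive semidefinite matrices $V$ with mean $V_{i-1}$, one for each column of $X_i$. Each $\Tr V$ is a nonnegative quadratic form in independent signs, so conditionally $\E\|V\|_F^2\le\E(\Tr V)^2\le3(\Tr V_{i-1})^2$. Thus $\E(\Tr V_i)^2\le(1+2/N)^{i+1}(\Tr\Sigma_j)^2$. Each increment of the martingale $(V_i)$ then has second moment $\bigo(1/N)(\Tr\Sigma_j)^2$, both in Frobenius norm and in trace. Summing over the increments gives the claim.
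\end{proof}

The next lemma shows that, wherever the signal lies, some sequence of cells follows it at small cost in the weights $\omega$. Call $\|\sigma_I\|^2$ the \emph{mass} of $I$. Set
\[
m=32\Gamma w^2,\qquad\kappa=4(\ell+1),\qquad g=8D,\qquad J=\kappa g^{D-1}+1,\qquad R=3mJ.
\]

\begin{lemma}\label{lem:path}
Suppose that $\|\sigma\|^2\ge R$ and $\sigma_t^2\le m$ for all $t$. Then there are intervals $H_0<\dots<H_\ell$ of mass at least $m$, and cells $C_i\supseteq H_i$ of levels $h_i$, with two properties. A boundary between cells of level $\min(h_{i-1},h_i)$ separates $H_{i-1}$ from $H_i$, and $\prod_{i=1}^\ell\omega_{h_{i-1}h_i}\ge w^{-2\ell}$.
\end{lemma}
\begin{proof}
Greedily cut $J$ adjacent windows, each of mass between $2m$ and $3m$. Each window has at least two elements. Let $z_j\in[1,\ell-1]$ be the lowest level of a cell that contains window $j$. Say that $j<J$ has \emph{order} $i$ if the closed interval between $z_j$ and $z_{j+1}$ contains a multiple of $w^i$. All indices have order $0$, none has order $D$, and order $i+1$ implies order $i$.

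Take the largest $i<D$ such that at least $\kappa g^{D-1-i}$ indices have order $i$. Split the first $\kappa g^{D-1-i}$ of them into consecutive groups of size $\kappa$. By maximality, some group contains at most $\kappa/g\le\ell/D$ indices of order $i+1$. For each $j$ in this group, choose a multiple $h(j)+1$ of $w^i$ between $z_j$ and $z_{j+1}$, and let $U_j$ be the union of windows $j$ and $j+1$.

One of these two windows is covered by two cells of level $h(j)$. So some cell $C$ of that level meets $U_j$ in an interval $H$ of mass at least $m$. One of the two windows fits in no cell of that level, so $U_j\not\subseteq C$. Thus $C$ ends inside $U_j$ or begins inside $U_j$. Keep every second index of the group, which makes the $U_j$ disjoint. Among the remaining indices, keep $\ell+1$ for which the same alternative holds. Consecutive intervals $H$ are then separated by the end of the earlier cell, or by the beginning of the later one. Either is a boundary at the smaller of the two levels.

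If consecutive kept indices $j<j'$ have $\omega_{h(j)h(j')}\ne1$, then $|h(j)-h(j')|\ge w^{i+1}$. A multiple of $w^{i+1}$ then lies between the minimum and the maximum of $z_j,\dots,z_{j'+1}$. So some index in $[j,j']$ has order $i+1$. This index belongs to the group and is charged at most twice. The product of the weights is therefore at least $\ell^{-2\ell/D}\ge w^{-2\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detector}(a)]
Since $|\sigma_t|\le10$, Lem.~\ref{lem:path} applies. Expanding $\Psi^\ell(I)$ as a sum over sequences of cells and keeping one term gives
\[
\Tr\Sigma_\ell\ge\|P_{C_\ell}MP_{C_{\ell-1}}\cdots MP_{C_0}\|^2.
\]
One of $C_{i-1},C_i$ is a single cell at the level of the truncation. So the entries of $C_i\times C_{i-1}$ that survive truncation form a rectangle, and this rectangle contains $H_i\times H_{i-1}$. The product above is therefore a scalar, at least $(\Gamma w^2)^{-\ell}$, times
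\[
Y_{I_\ell}(Y_{I_{\ell-1}}^\T Y_{I_{\ell-1}})\cdots(Y_{I_1}^\T Y_{I_1})Y_{I_0}^\T
\]
for some intervals $I_i\supseteq H_i$.

For each of these intervals, $\|\sigma_I\|\ge\sqrt m\ge18$ and $\big\|Y_I^\T Y_I-\|\sigma_I\|^2uu^\T\big\|\le3\|\sigma_I\|$. Hence $Y_I^\T Y_I$ preserves the cone $\{z:\ip uz\ge\|z\|/2\}$, and on this cone it multiplies $\ip uz$ by at least $2m/3$. The vector $z=Y_{I_0}^\T\sigma_{I_0}/\|\sigma_{I_0}\|$ lies in the cone and has $\ip uz\ge\frac23\sqrt m$. Every $z$ in the cone satisfies $\|Y_{I_\ell}z\|\ge\frac23\sqrt m\ip uz$. So the displayed matrix has norm at least $(2/3)^{\ell+1}m^\ell\ge(m/2)^\ell$. It follows that $\Tr\Sigma_\ell\ge16^{2\ell}\ge n^8$. Lem.~\ref{lem:conc} and Chebyshev's inequality finish the proof.
\end{proof}

For part (b) we use Macaev's theorem~\cite{gk}: for $p\ge2$, block triangular truncation satisfies $\|\Delta(A)\|_p\le C_0p\|A\|_p$, where $C_0$ does not depend on the dimension or the blocks. In the spectral norm, truncation can lose a factor $\log n$. We avoid this loss by working in the Schatten norm with exponent $q=w/(w-1)$.

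\begin{proof}[Proof of Lemma~\ref{lem:detector}(b)]
Let $u$ be a leading right singular vector of $Y$, and write $Y=\sigma u^\T+F$ with $\sigma=Yu$. Then $Fu=0$, $F^\T\sigma=0$, $\|F\|\le1$ and $YY^\T=\sigma\sigma^\T+FF^\T$. Define $\Psi_\sigma$ and $\Psi_F$ like $\Psi$, with $\sigma\sigma^\T$ and $FF^\T$ in place of $YY^\T$. For $\Sigma\succeq0$ we have $\Psi(\Sigma)\preceq2\Psi_\sigma(\Sigma)+2\Psi_F(\Sigma)$.

\emph{Step 1: the tail contracts.} Let $V\succeq0$ be cell diagonal, with level blocks $V_h$ and $\|V\|_w=1$. Then
\[
\Tr(V\Psi_F(\Sigma_j))=\Gamma^{-2}\sum_{h,h'}\omega_{hh'}^2\big\|V_{h'}^{1/2}\Delta_{\min(h,h')}(FF^\T)\Sigma_{j,h}^{1/2}\big\|_F^2.
\]
If $h'\le h$, the factor $V_{h'}^{1/2}$ can be moved inside the truncation, and we apply Macaev's theorem with $p=2w$. If $h<h'$, the factor $\Sigma_{j,h}^{1/2}$ can be moved inside, and we use $p=2q\le2w$. In both cases H\"older's inequality bounds the squared norm by $(2C_0w)^2\|V_{h'}\|_w\|\Sigma_{j,h}\|_q$. Apply the Schur test to $(\omega_{hh'}^2)$ and maximize over $V$. For $C_1$ large,
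\[
\|\Psi_F(\Sigma_j)\|_q\le\Gamma^{-2}\,2wD\,(2C_0w)^2\|\Sigma_j\|_q\le\tfrac14\|\Sigma_j\|_q.
\]

\emph{Step 2: growth comes from the signal.} Put $\nu=(\ell n)^{1/q}$. A positive semidefinite matrix of size at most $\ell n$ with $q$-norm at most $\nu$ has trace at most $\ell n$. Thus $\|\Sigma_0\|_q\le\nu<\|\Sigma_\ell\|_q$, and some $j$ has $\|\Sigma_j\|_q\le\nu<\|\Sigma_{j+1}\|_q$. For this $j$ we have $\Tr\Sigma_j\le\ell n$, and Step 1 gives $\Tr\Psi_\sigma(\Sigma_j)\ge\nu/4$.

Row $t$ of any truncation of $\sigma\sigma^\T$ has the form $\sigma_t\sigma_{\le\tau}^\T$. With $p_h=\max_\tau\sigma_{\le\tau}^\T\Sigma_{j,h}\sigma_{\le\tau}$, we get
\[
\nu/4\le\Gamma^{-2}\,2wD\,\|\sigma\|^2\sum_hp_h.
\]
On the other hand, $\sum_h(\|\Sigma_{j,h}\|+\nu/\ell)\le\ell^{1/w}\nu+\nu\le3\nu$. So for $C_1$ large, some level $h$ satisfies
\begin{equation}\label{eq:dominate}
\|\sigma\|^2p_h\ge10^4(\|\Sigma_{j,h}\|+\nu/\ell).
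\end{equation}
Since $p_h\le\|\sigma\|^2\|\Sigma_{j,h}\|$, this forces $\|\sigma\|^2\ge100$. Since $\|\sigma\|\le\ell$, it also forces $p_h\ge n^{1-1/w}/\ell^3$. Let $\tau$ attain $p_h$. The triple $(j,h,\tau)$ depends on $Y$ only.

\emph{Step 3: a snapshot captures the signal.} By Lem.~\ref{lem:conc}, with probability $1-o(1)$ we have $\|\wh\Sigma_j-\Sigma_j\|_F\le n^{1-5/(4w)}$ and $\Tr\wh\Sigma_j\le2\ell n$. In particular, the cap on the number of snapshots suppresses none at stage $j$. Write $X=X_{j,h}$, and let $\tau'\le\tau$ be the last snapshot time, or $0$ if there is none. The rows of $X$ in $(\tau',\tau]$ have total squared norm below $n/N\le n^{1-3/w}$. Hence
\[
\beta:=\|X^\T\sigma_{\le\tau'}\|\ge(1-o(1))\sqrt{p_h},\qquad\|X\|^2\le\|\Sigma_{j,h}\|+\nu/\ell.
\]
In particular $\tau'>0$. With $c=X^\T\sigma_{\le\tau'}/\beta$, let $z=S_{j,h}(\tau')c=\beta u+F_{\le\tau'}^\T Xc$. The two terms are orthogonal, and $\|Yz\|\ge\|\sigma\|\beta$. By \eqref{eq:dominate},
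\[
\|z\|^2\le\beta^2+\|X\|^2\le(10^{-2}+2\cdot10^{-4})\|\sigma\|^2\beta^2\le\|Yz\|^2/81.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spike}]
\emph{Space.} The strips whose columns form a cell have total width $\bigo(\ell n)$. Of the strips whose rows form a cell, only $\ell$ are active at any time, and finished ones are discarded. A detector of width $d$ stores $\bigo(d\ell^3N^2)$ numbers and yields $\bigo(\ell^3N^2)$ hints. The total is $\bigo(n\ell^4N^2)=n^{1+o(1)}$.

\emph{The alarm comes early enough.} Put $\lambda_*=\sqrt{18R}$ and $\alpha=4\lambda_*$. Every strip is a submatrix of $K_n$, so its second singular value is at most $1$. Let $t_*$ be the first time with $\|K_t\|>\lambda_*$. If there is no such time, the theorem follows from $0\preceq K_t-\wt K_t\preceq K_t$.

Suppose that no column raises the alarm by time $t_*$. Write $K_{t_*}=\lambda vv^\T+F$ with $\|v\|=1$ and $0\preceq F\preceq I$. Then $v_i^2\le9/\lambda\le1/3$ for all $i$. Descend from the top cell, always to the child with larger $\|v_I\|$, until $\|v_I\|^2\le2/3$. The cell reached has $\|v_I\|^2\ge1/3$, and the part of $v$ before it or the part after it has squared norm at least $1/6$. So one of its strips has $\|\sigma\|^2\ge\lambda^2/18\ge R$. By Lem.~\ref{lem:detector}(a), $t_0\le t_*$ with probability $1-o(1)$.

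\emph{The hints are useful.} There are $\bigo(n^2)$ pairs of a strip and a time. By Markov's inequality, with probability $1-o(1)$ no pair with expected energy at most $\ell n$ raises the alarm. A strip that raises it at $t_0\le t_*$ has norm at most $\lambda_*+9\le\ell$. Its recorder is independent of all pilots, so Lem.~\ref{lem:detector}(b) applies conditionally on them. Thus, with probability $1-o(1)$, the hints span a unit vector $z$ with $\|K_{t_0}z\|\ge9$. If a column raises the alarm, this holds with $z=e_{t_0}$.

\emph{Error.} Fix $t$ and let $\lambda=\|K_t\|$. If $\lambda\le4\lambda_*$, there is nothing to prove. Otherwise $t\ge t_0$, and we write $K_t=\lambda vv^\T+F$ as before. We have $\lambda\|v_{<t_0}\|^2\le\|K_{t_0-1}\|\le\lambda_*$, so $\|v_{\ge t_0}\|^2\ge3/4$. Also $x:=\lambda|\ip vz|\ge\|K_tz\|-1\ge8$. The atoms span
\[
a=(K_tz)_{\ge t_0}=\pm x\,v_{\ge t_0}+e,\qquad\|e\|\le1.
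\]
Hence $|\ip av|\ge5x/8$ and $\|a\|\le9x/8$. For a unit vector $y$, the vector $y-a\ip vy/\ip va$ is orthogonal to $v$ and has norm at most $3$. By \eqref{eq:nys}, $\|K_t-\wt K_t\|\le9\le\alpha$.
\end{proof}

\section{Proof of the general upper bound}\label{app:general}

Let $Q'_t$ and $Q_t$ be the projection in \eqref{eq:nys} after line~\ref{ln:single} and at the end of step $t$, so that $Q_{t-1}\succeq Q'_t\succeq Q_t$. The residuals $\psi_t=Q'_t\phi_t$ satisfy $\|\psi_t\|^2\le\rho$, and $\ip{\psi_t}{\psi_s}=\phi_t^\T Q'_t\phi_s$ for $s\le t$. Let $L$ be the lower triangular matrix formed so far in the current epoch. Then $L+L^\T$ is the Gram matrix of the residuals of that epoch, and $\|L\|\le n\rho$. We first record an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:LK}
If $L+L^\T\succeq0$ and $\|L^k\|\le c^k$, where $k\ge2$ and $c>0$, then $\|L\|\le11kc$.
\end{lemma}
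\begin{proof}
For unit vectors $x,y$, the function $f(\tau)=y^\T e^{-\tau L}x$ satisfies $|f|\le1$ and $|f^{(k)}|\le c^k$ on $\tau\ge0$. Its Taylor polynomial of degree $k-1$ at $0$ is therefore bounded by $2$ on $[0,k/(ec)]$. Markov's inequality for polynomials gives $|y^\T Lx|=|f'(0)|\le4ekc$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
After line~\ref{ln:test} of any step $t$, any two probes $a,a'$ satisfy $|\ip{a'}{La}|\le\beta\|a\|\|a'\|$.
\end{lemma}
\begin{proof}
Intersect all cells with $\{1,\dots,t\}$, and write $Q_I=Q_{\max I}$. The test at time $\max I$ ensures that every probe satisfies
\begin{equation}\label{eq:tested}
\|Q_I\Phi_t^\T a_I\|\le\sqrt\rho\,\|a_I\|.
\end{equation}
Let $J$ be a cell of level $h\le\ell-2$. For $s\in J$, let $\{s\}=I_0\subseteq\dots\subseteq I_h=J$ be the cells containing $s$. Then
\[
\psi_s=(Q'_s-Q_s)\phi_s+\sum_{i<h}(Q_{I_i}-Q_{I_{i+1}})\phi_s+Q_J\phi_s.
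\]
Multiply by $a'_s$ and sum over $s\in J$. The projections $Q'_s-Q_s$ are mutually orthogonal, and $\|(Q'_s-Q_s)\phi_s\|\le\sqrt\rho$. For a fixed level $i$, the projections $Q_I-Q_{\mathrm{parent}(I)}$ correspond to disjoint time ranges, so they are mutually orthogonal too, and each is dominated by $Q_I$. By \eqref{eq:tested}, each of the $h+2$ sums has norm at most $\sqrt\rho\|a'_J\|$. Thus $\|\sum_{s\in J}a'_s\psi_s\|\le\ell\sqrt\rho\|a'_J\|$.

Now group the off-diagonal entries of $L$ by pairs of sibling cells $I<J$. The residuals in $J$ lie in the range of $Q_I$, so such a pair contributes $\ip{Q_I\Phi_t^\T a_I}{\sum_{s\in J}a'_s\psi_s}$. This is at most $\ell\rho\|a_I\|\|a'_J\|$ in absolute value. By Cauchy--Schwarz, each of the $\ell-1$ levels contributes at most $\ell\rho\|a\|\|a'\|$. The diagonal contributes at most $\frac\rho2\|a\|\|a'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
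Each atom lowers the rank of $Q$, so $m_t\le t$. An epoch with $2^e$ chains starts only after at least $2^e-1$ atoms have been added. So there are at most $m_t+1$ chains at time $t$. Over the whole stream, at most $2n$ chains and $\ell$ epochs are used. Each test takes $\bigo(t(m_t+1))$ operations, which proves \textbf{(3)}.

\textbf{(1)} Within a chain, $a^j=La^{j-1}/\beta+\eta_j$ with $\|\eta_j\|\le n^{1/2-k}$. Taking the inner product with $a^j$ and using Lem.~\ref{lem:bilinear} gives $\|a^j\|\le\|a^{j-1}\|+\|\eta_j\|$. Since $\|L/\beta\|\le n$,
\begin{equation}\label{eq:power}
\|(L/\beta)^ka^0\|\le\|a^k\|+\sum_{j=1}^kn^{k-j}\|\eta_j\|\le Z\sqrt n+3\le2Z\sqrt n.
\end{equation}

The matrix $L$ depends on the probes, so we compare with auxiliary runs. Condition on the history before an epoch and fix one of its chains. Consider the run that skips the tests of this chain and never ends the epoch. Its matrix $L'$ at time $t$ is independent of the chain's vector $a^0$. A leading right singular vector $z$ of $L'^k$ has an entry of magnitude at least $n^{-1/2}$, so $\Pr(|\ip z{a^0}|<1/(2\sqrt n))\le1/Z$. By a union bound over chains and times, with probability at least $1-\delta$ we always have
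\[
\|L'^ka^0\|\ge\|L'^k\|/(2\sqrt n).
\]

If some chain is unmarked after the tests of step $t$, the true run has so far agreed with its auxiliary run, so $L=L'$. Then \eqref{eq:power} gives $\|L^k\|\le4Zn\beta^k\le(2\beta)^k$, and Lem.~\ref{lem:LK} gives $\|L+L^\T\|\le44k\beta$. This covers every step of an epoch except possibly the last, whose residual adds at most $\rho$ to $\|\sum_s\psi_s\psi_s^\T\|$. Summing over epochs,
\[
\Big\|\sum_{s\le t}\psi_s\psi_s^\T\Big\|\le45k\beta\ell=180k\ell^3\theta.
\]
Since $Q_t\phi_s=Q_t\psi_s$ for $s\le t$, the claim follows from \eqref{eq:nys}.

\textbf{(2)} Fix $t$ with $K_t\ne0$. Let $\Pi$ project onto the span of the $r=r_t(\theta)$ eigenvectors of $\Phi_t^\T\Phi_t$ with eigenvalue above $\theta$. Put $\zeta=\theta/\lambda_1(K_t)$, and consider $S=\Pi Q\Pi+\zeta\Pi$ on the range of $\Pi$ as the dictionary grows.

Suppose that an atom $a$ is added at or before step $t$. Let $f=\Phi_t^\T a/\|a\|$, $x=\|Qf\|>2\sqrt\theta$ and $u=Qf/x$. The new projection is $Q-uu^\T$. Since $\|f-\Pi f\|\le\sqrt\theta<x/2$, we have $\ip u{\Pi f}\ge x/2$, which in particular requires $r\ge1$. We also have $\|Q\Pi f\|\le3x/2$ and $\zeta\|\Pi f\|^2\le\theta\le x^2/4$. By Cauchy--Schwarz,
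\[
(\Pi u)^\T S^{-1}(\Pi u)\ge\frac{\ip u{\Pi f}^2}{(\Pi f)^\T S(\Pi f)}\ge\frac1{10}.
\]
So each atom multiplies $\det S$ by at most $9/10$. The determinant starts at $(1+\zeta)^r$ and never falls below $\zeta^r$. Hence $m_t\le10r\ln(1+1/\zeta)$.
\end{proof}

\end{document}
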